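\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Gradient Flows of $k$-Variance:\\ From High-Dimensional Clusters to Uniform Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-variance of a probability measure is the rescaled expected cost of matching two independent $k$-samples from it. It was proposed as a measure of spread within clusters, so one might expect its gradient flow to tighten clusters. We prove that, in the standard high-dimensional model, the flow erases them. Fix $k\ge2$ and a measure on $\R^m$ with finite moments whose covariance has a simple positive top eigenvalue, and blur it by standard Gaussian noise in $\R^d$. For all large $d$, the flow shrinks the result to a point, and the rescaled shape converges to the uniform distribution on a line segment. The change is abrupt: it occurs within $O(\log d)$ of an explicit time of order $\sqrt d$. In every fixed dimension, for bounded densities with mild decay, we show that the flow is well posed and that its shape cannot converge to a measure with an atom. For the same densities, uniform segments attract a neighborhood of dimension-free size, and any flow can be diverted to one by finitely many arbitrarily small, arbitrarily rare linear perturbations.
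\end{abstract}

\section{Introduction}

A statistic that summarizes the shape of a distribution can also be used as a penalty. To learn what such a penalty does to data, one lets the data move downhill. For the variance the outcome is simple: every point slides toward the mean, and the shape of the distribution never changes.

Solomon, Greenewald, and Nagaraja \cite{SGN} introduced a more local statistic, the \emph{$k$-variance}, which is the expected cost of optimally matching two independent samples of size $k$. Since points tend to be matched within their own cluster, they proposed it as a measure of intra-cluster variance, with the strongest support for this reading in high dimension. They closed by asking how its gradient flows behave.

The flow is easy to describe. Each point is placed in a random sample, the sample is matched to a second one, and the point moves toward the average position of its partner. This resembles mean-shift clustering, and it is natural to guess that each cluster contracts to a point.

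The guess is wrong. Two nearby points in the same sample compete for partners, and this competition pushes them apart. Meanwhile, directions of large variance have the most influence on the matching and therefore contract the most slowly. We show that the two effects select a single shape, the uniform distribution on a segment, which we call a \emph{needle}. For a fixed Gaussian mixture with isotropic components of equal variance and a unique principal axis, in high enough dimension, the limit is a needle regardless of the number, weights, and positions of the clusters.

\paragraph*{Contributions}
Fix $k\ge2$. Call a measure on $\R^d$ \emph{regular} if it has finite variance and a density bounded by a multiple of $(1+|x|)^{-d}$. After showing that the flow from a regular measure exists and is unique (section~\ref{sec:flow}), we
\begin{itemize}
\item solve the flow explicitly for atomless measures on $\R$ (section~\ref{sec:1d});
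\item show that, from a regular measure, the rescaled flow can be tightly clustered only for a small fraction of time in the long run (section~\ref{sec:conc});
\item prove exponential convergence to a needle for regular measures in a neighborhood of the needles whose size does not depend on $d$ (section~\ref{sec:near});
\item prove our main result, Theorem~\ref{thm:main}: if $\nu$ is a fixed measure with finite moments whose covariance has a simple top eigenvalue $\theta>0$, then for large $d$ the flow from $\nu*\mathcal N(0,I_d)$ turns into a needle at time
\[
\frac{\sqrt d}{2c_k}\log\Big(1+\frac1\theta\Big)+O(\log d),
\]
where $kc_k$ is the expected maximum of the $k\times k$ Gaussian assignment problem (section~\ref{sec:high}); and
\item show that, in any dimension, every regular flow reaches a needle after finitely many linear perturbations, which may be as small and as far apart in time as we please (section~\ref{sec:general}).
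\end{itemize}
Some hypothesis or perturbation is needed, because the flow preserves symmetries. We do not prove that a generic measure in a fixed dimension $d\ge2$ reaches a needle without perturbations.

\section{Related work}

The case $k=1$ is the gradient flow of variance; see \cite{Wibisono}. We know of no earlier analysis for $k\ge2$, although $k$-variance has been used to bound generalization error \cite{Chuang}. Kim, Park, and Shim \cite{KPS} prove collapse onto a lower-dimensional subspace for the flow of a covariance-based dispersion functional. Their flow reduces to a finite-dimensional one, whereas ours changes the shape nonlinearly. Gradient flows of minibatch matching costs toward a \emph{fixed} target were computed in \cite{Fatras}, and the averaged matching plan, which is our basic operator, is studied in \cite{Fatras,BDN}. Freezing all but one point of a sample, as we do in \eqref{eq:phi}, is also the starting point of Xu's averaging identity \cite{Xu}. For $k=2$ the repulsion resembles that of negative-distance kernels \cite{HBGS,RSW}, with a norm that depends on the measure.

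The one-dimensional analysis rests on the spectrum of the Bernstein--Durrmeyer operator \cite{Derriennic}. Perturbing a flow at finitely many times to avoid unstable shapes is an idea we take from Colding and Minicozzi \cite{CM}, in the form of Conley's $(\eps,T)$-chains \cite{Conley}. Beyond textbook facts, our proofs use only McCann's change of variables \cite{McCann} and a total variation bound of Diaconis and Freedman \cite{DF}. Both are stated where they are needed.

\section{Preliminaries}

Throughout, $k\ge2$, and $C_k$ denotes constants that depend only on $k$. Random variables live on a probability space $\Omega$, whose points we call \emph{labels}. We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $L^2$ norm and inner product, and $x\cdot y$ for the Euclidean product.

\subsection{$k$-variance}

For \emph{sources} $x_1,\dots,x_k$ and \emph{targets} $y_1,\dots,y_k$ in $\R^d$, let
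\[
F(x_1,\dots,x_k;y_1,\dots,y_k)=\max_\sigma\sum_i x_i\cdot y_{\sigma(i)},
\]
where $\sigma$ ranges over permutations. Prices $p\in\R^k$ \emph{support} $\sigma$ if, for every $i$, the index $j=\sigma(i)$ maximizes $x_i\cdot y_j-p_j$. By linear programming duality, a supported matching is optimal, and some price vector supports all optimal matchings.

Given $X\in L^2(\Omega;\R^d)$, draw $2k$ independent labels and put $x_i=X(\omega_i)$ and $y_j=X(\omega_j')$. Let $M(X)=\E F/k$. Expanding squares in the definition from \cite{SGN} gives
\[
\Var_k(X):=\frac{\rho(k,d)}2\,\E\,\W_2^2\Big(\frac1k\sum_i\delta_{x_i},\frac1k\sum_j\delta_{y_j}\Big)=\rho(k,d)\big(\|X\|^2-M(X)\big).
\]
The normalizing constant $\rho(k,d)>0$ only sets the unit of time for us.

\subsection{Matching operators}

A \emph{rule} is a random permutation $\sigma$ that depends on the $2k$ labels and possibly on independent randomness. We require it to be equivariant in law under renumbering either sample and under exchanging the samples. Its operator is
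\[
\Pi f(\omega)=\E\big[f(\omega'_{\sigma(1)})\mid\omega_1=\omega\big],
\]
with kernel $k\,\Pb(\sigma(1)=1\mid\omega_1,\omega_1')$. This kernel is symmetric, takes values in $[0,k]$, and integrates to $1$ in each variable. Therefore
\begin{equation}\label{eq:Pi}
\|\Pi\|\le1,\qquad \|\Pi\|_{\rm HS}\le\sqrt k,\qquad |\Pi f|\le\sqrt k\,\|f\|,\qquad |\Pi f|\le k\|f\|_1 .
\end{equation}
If two rules disagree with probability $p$, their kernels differ by at most $kp$ in $L^1$, so their operators differ by at most $k\sqrt p$ in norm.

We have $M(X)=\max_\Pi\ip X{\Pi X}$, and we call a maximizer \emph{optimal for $X$}. In particular $M$ is Lipschitz on bounded sets, and for optimal $\Pi$,
\begin{equation}\label{eq:lower}
M(X+W)\ge M(X)+2\ip{\Pi X}W-\|W\|^2 .
\end{equation}
The optimal partner of $x_1$ is a subgradient of $F$ in its first argument. Averaging, we find that almost surely $\Pi X\in\partial\phi_X(X)$, where $\phi_X$ is the convex function
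\begin{equation}\label{eq:phi}
\phi_X(x)=\E F(x,x_2,\dots,x_k;y_1,\dots,y_k).
\end{equation}

\section{$k$-variance flow}\label{sec:flow}

We follow particles, which is the Lagrangian form of the Wasserstein gradient flow of $\Var_k/(2\rho(k,d))$.

\begin{definition}[$k$-variance flow]
A \emph{flow} is a locally Lipschitz curve $(\xi_t)_{t\ge0}$ in $L^2(\Omega;\R^d)$ such that, for almost every $t$, $\dot\xi_t=\Pi_t\xi_t-\xi_t$ with $\Pi_t$ optimal for $\xi_t$. It \emph{collapses to a needle} if
\[
e^{2t/(k+1)}(\xi_t-\E\xi_0)\longrightarrow Vv\qquad\text{in $L^2$, exponentially fast,}
\]
where $v\in\R^d\setminus\{0\}$ and $V$ is uniform on $[-\sqrt3,\sqrt3]$.
\end{definition}

The mean is conserved, and optimal matchings are unchanged by translations and dilations. It is therefore equivalent to study the centered variable $X_t=e^t(\xi_t-\E\xi_0)$, which solves
\begin{equation}\label{eq:flow}
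\dot X=\Pi X .
\end{equation}
We work in this frame from now on. The \emph{shape} is $Z=X/\|X\|$, and we put
\[
\Lambda(X)=M(Z)=1-\frac{\Var_k(X)}{\rho(k,d)\Var(X)}.
\]
For regular $X$ we have $\Lambda(X)>0$, since all matchings have mean score zero and almost surely they are not tied.

\begin{lemma}[Lipschitz estimate]\label{lem:lip}
Suppose $X\cdot e$ has a density bounded by $L$ for every unit vector $e$. Let $\tilde X\in L^2$ be arbitrary, and let $\Pi,\tilde\Pi$ be optimal for $X,\tilde X$. Then
\[
\|\tilde\Pi\tilde X-\Pi X\|\le C_k(1+L\|X\|)\,\|\tilde X-X\| .
\]
\end{lemma}

\begin{proof}
We first show that, for some $K=C_k(1+L\|X\|)$ and all $W$,
\begin{equation}\label{eq:upper}
M(X+W)\le M(X)+2\ip{\Pi X}W+K\|W\|^2 .
\end{equation}
Split the score of a permutation $\tau$ for $X+W$ into its value $F_\tau$ for $X$, a part $\ell_\tau$ linear in $W$, and a quadratic part. The quadratic part contributes at most $\|W\|^2$ to $M$. If $\sigma$ is optimal for $X$, then $\E\ell_\sigma=2k\ip{\Pi X}W$ and
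\[
\max_\tau(F_\tau+\ell_\tau)-(F_\sigma+\ell_\sigma)\le\sum_{\tau\ne\tau'}\big(|\ell_\tau-\ell_{\tau'}|-|F_\tau-F_{\tau'}|\big)_+ .
\]
Fix $\tau,\tau'$ and let $v_i=y_{\tau(i)}-y_{\tau'(i)}$. Then $|\ell_\tau-\ell_{\tau'}|$ is at most a sum of $2k$ terms, namely the $|W(\omega_i)||v_i|$ and their analogues with the samples exchanged. So it suffices to bound the mean of $(2k|W(\omega_i)||v_i|-|\sum_l x_l\cdot v_l|)_+$. Since $\sum_lv_l=0$, some $l\ne i$ has $|v_l|\ge|v_i|/k$. Given all labels except $\omega_l$, the sum has density at most $kL/|v_i|$. The mean is thus at most $4k^3L\,\E|W(\omega_i)|^2|v_i|\le8k^3L\|X\|\|W\|^2$, which proves \eqref{eq:upper}.

Now let $W=\tilde X-X$ and $N=\tilde\Pi\tilde X-\Pi X$. For any $E\in L^2$, bound $M(\tilde X+E)$ from above by \eqref{eq:upper}, and from below by \eqref{eq:lower} at $\tilde X$ and then at $X$. This gives $2\ip NE\le(2K+1)(\|W\|^2+\|E\|^2)$. Take $E=N/(2K+1)$.
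\end{proof}

\begin{proposition}[Basic properties of the flow]\label{prop:basic}
Let $X_0$ be centered and regular.
\begin{enumerate}
\item[(a)] There is exactly one solution of \eqref{eq:flow}. It is $C^1$ in time, regular at all times, and the locally uniform $L^2$ limit of its Euler polygons.
\item[(b)] Along it,
\[
\dot M=2\|\Pi X\|^2,\qquad \tfrac d{dt}\log\|X\|=\Lambda,\qquad \dot Z=\Pi Z-\Lambda Z,\qquad\dot\Lambda=2\|\dot Z\|^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $X^h_t$ be the Euler polygon with step $h$ on $[0,T]$. By \eqref{eq:Pi}, $\|X_t^h\|\le e^t\|X_0\|$, and $|X_t^h-X_0|$ is bounded by a constant independent of $h$. A step $X\mapsto X+h\Pi X$ is undone by the $1$-Lipschitz map $(I+h\partial\phi_X)^{-1}$. Hence $X_0$ is a $1$-Lipschitz function of $X_t^h$. Such functions do not increase Lebesgue measure, so $X^h_t$ has density at most $C(1+|x|)^{-d}$, uniformly in $h$ and $t\le T$. Integrating over hyperplanes bounds the densities of all one-dimensional marginals.

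By Lemma~\ref{lem:lip} and Gronwall's inequality, the polygons are Cauchy as $h\to0$. The limit obeys the same density bound and is a $C^1$ solution. The same two tools show that any other solution coincides with it.

(b) Use \eqref{eq:lower} with $W=X_{t\pm h}-X_t$ to get the first identity almost everywhere, and hence everywhere. The others follow by differentiation.
\end{proof}

The Euler polygons show that $X_t$ is a function of $X_0$ determined by the initial law. Thus the choice of $\Omega$ does not matter, and the flow preserves every symmetry of the initial law.

\section{One-dimensional flow}\label{sec:1d}

Let $u$ be a centered, real, atomless variable in $L^2$. Its \emph{rank} $U$, obtained by applying its distribution function to it, is uniform on $[0,1]$. The optimal rule for $u$ matches by rank. We write $D$ for its operator and put $V=\sqrt{12}\,(U-\frac12)$. With $u'$ an independent copy of $u$,
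\begin{equation}\label{eq:gini}
\ip uV=\tfrac{\sqrt3}2\,\E|u-u'|\ge\tfrac{\sqrt3}2\|u\|_1>0 .
\end{equation}

On functions of $U$, the operator $D$ is the Bernstein--Durrmeyer operator \cite{Derriennic}, and it vanishes on their orthogonal complement. Its spectrum is easy to recall. A source of rank $U$ has position $i=1+\mathrm{Bin}(k-1,U)$ in its sample, and the $i$th uniform order statistic has $j$th moment $\prod_{l=1}^j\frac{i+l-1}{k+l}$. So $D$ maps $U^j$ to $\lambda_jU^j$ plus terms of lower degree, where
\[
\lambda_j=\prod_{l=1}^j\frac{k-l}{k+l},\qquad \lambda_1=1-\frac2{k+1},\qquad \gamma:=\lambda_1-\lambda_2>0 .
\]
Being self-adjoint, $D$ has the orthonormal Legendre polynomials $P_j(U)$ as eigenfunctions, with eigenvalues $\lambda_j$. In particular $DV=\lambda_1V$, and $0\le D\le\lambda_2$ on centered variables orthogonal to $V$.

\begin{proposition}[Solution in 1D]\label{prop:1d}
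If $X_0$ is real, centered, and atomless, with rank $U$, then
\[
X_t=\sum_{j\ge1}e^{\lambda_jt}\ip{X_0}{P_j(U)}P_j(U)
\]
solves \eqref{eq:flow} and collapses to a needle.
\end{proposition}

\begin{proof}
The operator $D$ maps nondecreasing functions of $U$ to nondecreasing functions of $U$. So $X_t=e^{tD}X_0$ is strictly increasing in $U$, and $D$ remains optimal. The leading coefficient is positive by \eqref{eq:gini}.
\end{proof}

We also need a stability estimate. Suppose $\|u\|=1$ and let $\alpha=\|u-V\|$, which is the $\W_2$ distance from the law of $u$ to the standardized uniform law. By \eqref{eq:gini}, the part of $u$ orthogonal to $V$ has squared norm between $\alpha^2/2$ and $\alpha^2$. Therefore
\begin{equation}\label{eq:gap}
\tfrac\gamma2\alpha^2\le\lambda_1-M(u)\le\alpha^2 .
\end{equation}

\section{Concentration along the flow}\label{sec:conc}

In higher dimensions, being atomless is not enough to prevent clustering.

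\begin{example}[A comb]\label{ex:comb}
Let $k=2$, so that the velocity at $x$ is $\frac12\E[(y_1-y_2)\operatorname{sign}((x-x_2)\cdot(y_1-y_2))]$. Take independent $A$ uniform on $\{-1,0,1\}$ and $B$ uniform on $[-\frac12,\frac12]$. For $X_t=(e^{8t/27}A,\,e^{5t/27}B)$, the first coordinates decide the sign unless their contribution vanishes, which has probability $5/9$. Substitution shows that $X_t$ solves \eqref{eq:flow}. Its shape converges to three atoms.
\end{example}

Regular measures behave differently. We measure concentration by
\[
\kappa(X)=\sup_{x\in\R^d,\ r>0}\ \frac1r\,\Pb(|Z-x|<r)^{4k}.
\]
This quantity is lower semicontinuous, and it is infinite if $X$ has an atom.

\begin{theorem}[No lasting clusters]\label{thm:conc}
If $X_0$ is centered and regular, there is a constant $C_0$, depending on its law, such that for all $T>0$,
\[
\int_0^T\kappa(X_t)\,dt\le C_k\,\Lambda(X_0)^{-2}\,(dT+C_0).
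\]
\end{theorem}

Thus the long-run fraction of time during which the shape puts mass $p$ in some ball of radius $r$ is $O(r/p^{4k})$. The reason is that a tight cluster causes many near-ties between matchings, and near-ties produce entropy.

\begin{lemma}\label{lem:wall}
Let $X$ be centered and regular, with marginal densities bounded by $L$. There is a function $0\le g\le2L\|X\|$ such that $\Delta\phi_X\ge g\,dx$ as measures and
\[
\kappa(X)\le C_k\,\Lambda(X)^{-2}\,(1+\E g(X)).
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|X\|=1$, and let $\mu$ be the law of $X$. Fix the targets and the sources $x_3,\dots,x_k$. Let $A$ be the closed set of points $x$ such that some optimal matching of $(x,x,x_3,\dots,x_k)$ sends the two copies of $x$ to $y_1$ and $y_2$. Put $v=y_1-y_2$ and $e=v/|v|$.

Suppose $x,x'\in A$ and $x\cdot e=x'\cdot e$. We claim that for the sources $(x,x',x_3,\dots,x_k)$, both $y_1$ and $y_2$ are optimal partners of $x$. Let $p$ and $p'$ support all optimal matchings of the two doubled problems, normalized so that $p_1=p_1'$. Both support a common optimal assignment of $x_3,\dots,x_k$ to $y_3,\dots,y_k$, and so does their coordinatewise maximum $p\vee p'$. Also $p_1-p_2=x\cdot v=p'_1-p'_2$. Passing to $p\vee p'$ therefore keeps the first two prices and can only raise the others. So $y_1$ and $y_2$ remain best choices for both $x$ and $x'$, which proves the claim.

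Consequently, if $x_2\in A$, the derivative of the convex function $F(\cdot,x_2,\dots)$ in direction $e$ jumps by at least $|v|$ across $A\cap\{x\cdot e=x_2\cdot e\}$. Its Laplacian dominates $|v|$ times surface measure on that set. Let $f_A\le L$ be the density of the projection of $\mu|_A$ onto $e$. Averaging first over $x_2$ and then over the other points gives $\Delta\phi_X\ge g\,dx$ with
\[
g(x)=\E\big[|v|\,\mathbf 1_A(x)\,f_A(x\cdot e)\big].
\]
For a ball $B$ of radius $r$, two applications of Cauchy--Schwarz yield
\begin{equation}\label{eq:wall}
\E g(X)=\E\Big[|v|\int f_A^2\Big]\ge\frac{\E[|v|\,\mu(A\cap B)^2]}{2r}\ge\frac{\big(\E[|v|\,\mu(A\cap B)]\big)^2}{4r}.
\end{equation}

To bound the last mean, match $x_2,\dots,x_k$ optimally to $y_2,\dots,y_k$, with supporting prices. Lower the price of $y_1$ from $+\infty$ until some source $x_i$ is indifferent between $y_1$ and its partner $y_j$. If this source is doubled, it is optimal to send its copies to $y_1$ and $y_j$. Such a pair $(i,j)$ always exists, and the $(k-1)^2$ possible pairs play symmetric roles. Restricting to the event that $x_2,\dots,x_k,y_2,\dots,y_k\in B$, we obtain
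\[
\E[|v|\,\mu(A\cap B)]\ge k^{-2}\mu(B)^{2k-2}\,\E\operatorname{dist}(y_1,B).
\]
Since $X$ is centered, $\E\operatorname{dist}(y_1,B)\ge\frac12\|X\|_1-r$, and $\|X\|_1\ge\Lambda/\sqrt k$ by \eqref{eq:Pi}. For $r\le\Lambda/(4\sqrt k)$, \eqref{eq:wall} now gives $\mu(B)^{4k}/r\le C_k\Lambda^{-2}\E g(X)$. For larger $r$ this ratio is at most $4\sqrt k/\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
McCann's change of variables \cite[Theorem~4.4]{McCann} states that if $\psi$ is convex and $\nabla\psi$ pushes a density $f$ to a density $\tilde f$, then $f=\tilde f(\nabla\psi)\det\nabla^2\psi$ holds $f$-almost everywhere. Here $\nabla^2\psi$ is the absolutely continuous part of the Hessian. Apply this to an Euler step of size $h=T/N$, for which $\psi=|x|^2/2+h\phi_X$. The step increases differential entropy by
\[
\E\log\det\big(I+h\nabla^2\phi_X(X)\big)\ge\E\log(1+hg(X))\ge\tfrac h2\,\E g(X).
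\]
The last inequality holds for large $N$, because $g$ is uniformly bounded along the polygons. The initial entropy is finite, and the final entropy is at most that of an isotropic Gaussian with variance $e^{2T}\|X_0\|^2$. The total gain is therefore at most $dT+C_0$. Sum over the steps, apply Lemma~\ref{lem:wall}, and let $N\to\infty$, using Fatou's lemma and $\Lambda(X_t)\ge\Lambda(X_0)$.
\end{proof}

\section{Nearly one-dimensional measures}\label{sec:near}

Write a centered regular $X$ in principal components,
\[
X=\sum_j\sqrt{s_j}\,u_j\,e_j,\qquad s_1\ge s_2\ge\cdots,
\]
with the $u_j$ orthonormal in $L^2(\Omega)$ and the $e_j$ orthonormal in $\R^d$. Let $D$, $V$, and $\alpha$ be the objects that section~\ref{sec:1d} attaches to $u_1$, and set
\[
\beta=\frac1{s_1}\Big(\sum_{j\ge2}s_j^2\Big)^{1/2}.
\]
In high dimension, $\beta$ can be small even when the first component carries almost none of the variance. This will be essential in section~\ref{sec:high}.

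\begin{lemma}\label{lem:rank}
If $\Pi$ is optimal for $X$, then for every $r>0$,
\[
\|\Pi-D\|^2\le k^4\big(\Pb(|u_1-u_1'|<r)+\beta/r^2\big).
\]
\end{lemma}

\begin{proof}
The score $x_i\cdot y_j/s_1$ equals $u_1(\omega_i)u_1(\omega_j')$ plus a remainder with $L^2$ norm $\beta$. If the values of $u_1$ are $r$-separated within each sample, then without the remainders the rank matching beats every other matching by at least $r^2$. It stays optimal unless the absolute remainders sum to at least $r^2$. So the two rules disagree with probability at most $k^2(\Pb(|u_1-u_1'|<r)+\beta/r^2)$.
\end{proof}

\begin{theorem}[Stability of needles]\label{thm:trap}
There is $\delta_k>0$, independent of $d$, with the following property. If $X_0$ is centered and regular and $\alpha_0+\beta_0\le\delta_k$, then the flow collapses to a needle, and for all $t\ge0$,
\begin{equation}\label{eq:trap}
\beta_t\le\beta_0e^{-\gamma t},\qquad \alpha_t+|e_1(t)-e_1(0)|\le C_k\big(\alpha_0+\sqrt{\beta_0}\big).
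\end{equation}
\end{theorem}

\begin{proof}
We first prove \eqref{eq:trap}. Comparing $u_1$ with $V$ gives $\Pb(|u_1-u_1'|<r)\le2r+2\alpha^2/r^2$. By Lemma~\ref{lem:rank}, there is $\delta'\in(0,\frac12)$, depending only on $k$, such that $\alpha,\beta\le\delta'$ implies $\alpha^2+\|\Pi-D\|\le\gamma/4$. In that case, since $|\ip{u_j}V|\le\alpha$ for $j\ge2$,
\[
q:=\ip{u_1}{\Pi u_1}\ge\lambda_1-\tfrac\gamma4,\qquad \ip{u_j}{\Pi u_j}\le\lambda_2+\tfrac\gamma4\quad(j\ge2).
\]
In the basis $(e_j)$, the time derivative of the covariance has entries $2\sqrt{s_is_j}\ip{u_i}{\Pi u_j}$. Hence $\dot s_1=2qs_1$ and $\frac d{dt}\sum_{j\ge2}s_j^2=4\sum_{j\ge2}s_j^2\ip{u_j}{\Pi u_j}$. As long as $\alpha,\beta\le\delta'$, we get $\dot\beta\le-\gamma\beta$, and the perturbation formula for eigenvectors gives $|\dot e_1|\le4\sqrt\beta$.

To control $\alpha$, let $H=M(X)/s_1$. For any rule, \eqref{eq:Pi} shows that the components $j\ge2$ contribute at most $\sqrt k\beta s_1$ in absolute value to the quadratic form. So $H$ is within $\sqrt k\beta$ of both $q$ and $M(u_1)$. Since $\|\Pi X\|^2\ge s_1q^2$,
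\[
\dot H\ge2q(q-H)\ge-2\sqrt k\,\beta .
\]
Integrating and using \eqref{eq:gap} gives $\frac\gamma2\alpha_t^2\le\alpha_0^2+C_k\beta_0$. If $\delta_k$ is small, the region $\alpha,\beta\le\delta'$ is therefore never left, and \eqref{eq:trap} follows.

For the convergence, let $c,C>0$ depend also on $d$ and $X_0$. By \eqref{eq:trap}, $\|Z-u_1e_1\|\le Ce^{-\gamma t/2}$. With $r=e^{-\gamma t/4}$, it follows that $\Pb(|u_1-u_1'|<r)\le(3r\kappa(X_t))^{1/(4k)}+Cr^2$. Lemma~\ref{lem:rank} then gives
\[
\|\Pi-D\|^2\le C(1+\kappa(X_t))e^{-ct}.
\]
Let $\mathcal E=\lambda_1-\Lambda$. We have $|\Lambda-M(u_1)|\le Ce^{-ct}$ and $\Lambda$ is nondecreasing, so \eqref{eq:gap} gives $0\le\mathcal E\le\alpha^2+Ce^{-ct}$. In particular, $\Lambda\ge\lambda_2+\gamma/2$ for large $t$. Looking at the part of $u_1$ orthogonal to $V$, we then find $\|Du_1-\Lambda u_1\|\ge\gamma\alpha/3$. Hence
\[
\dot{\mathcal E}=-2\|\Pi Z-\Lambda Z\|^2\le-c\,\mathcal E+C(1+\kappa(X_t))e^{-ct}.
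\]
By Theorem~\ref{thm:conc}, the integral of $\kappa$ grows at most linearly, so $\mathcal E$ decays exponentially. Since $\int_T^{T+1}\|\dot Z\|\,dt\le\sqrt{\mathcal E(T)}$, the shape converges exponentially. Its limit is a needle, because $\alpha_t\to0$ by \eqref{eq:gap}. Finally, $e^{-\lambda_1t}\|X_t\|=\|X_0\|\exp(-\int_0^t\mathcal E)$ converges exponentially to a positive number.
\end{proof}

\section{High-dimensional clustered measures}\label{sec:high}

We now start far from any needle. For independent standard Gaussians $G_{ij}$, let
\[
c_k=\frac1k\,\E\max_\sigma\sum_{i=1}^kG_{i\sigma(i)}>0 .
\]

\begin{theorem}[Collapse in high dimension]\label{thm:main}
Let $\nu$ be a probability measure on $\R^m$ with finite moments of all orders. Suppose the largest eigenvalue $\theta$ of its covariance is positive and simple, with unit eigenvector $e$. Regard $\R^m$ as a subspace of $\R^d$, start the flow from $\nu*\mathcal N(0,I_d)$, and put
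\[
t_d=\frac{\sqrt d}{2c_k}\log\Big(1+\frac1\theta\Big).
\]
For every $\eta>0$ there are $C$ and $d_0$, depending on $k,\nu,\eta$, such that the following hold for $d\ge d_0$.
\begin{enumerate}
\item[(a)] For $0\le t\le t_d-C\log d$, the standardized projection $X_t\cdot e/\|X_t\cdot e\|$ is within $\eta$ in $L^2$ of its initial value.
\item[(b)] For $t\ge t_d+C\log d$, the law of the shape $Z_t$ is within $\eta$ in $\W_2$ of the uniform distribution on the segment $[-\sqrt3e,\sqrt3e]$.
\item[(c)] The flow collapses to a needle.
\end{enumerate}
\end{theorem}

\begin{example}[Gaussian mixtures]
For two equally weighted clusters $\mathcal N(\pm ae,I_d)$ with $a>0$, we have $\theta=a^2$. When $k=2$, the two clusters become one uniform segment at time $\sqrt{\pi d/2}\,\log(1+a^{-2})+O(\log d)$. Three equal clusters at the vertices of an equilateral triangle keep their symmetry forever, so the hypothesis of a simple eigenvalue cannot be dropped.
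\end{example}

\begin{remark}
By Lemma~\ref{lem:lip} and Theorem~\ref{thm:trap}, the regular laws that collapse to a needle form a relatively open set for $\W_2$. Conclusion (c) thus survives small regular perturbations, including ones that break the isotropy of the noise.
\end{remark}

The proof has two phases. In the slow phase, noise dominates the matching and the flow acts as a power iteration that isolates the first principal component. In the fast phase, that component takes over the matching and is made uniform. Theorem~\ref{thm:trap} then applies. Constants in this section may depend on $k$ and $\nu$, but not on $d$.

\subsection{Reduction by symmetry}

We may assume that $\nu$ is centered and $m\ge2$. Let $n=d-m$ and $\eps=n^{-1/2}$, and multiply the initial state by $\sqrt\eps$. Take labels $(\omega,\Theta)$ with $\Theta$ uniform on the unit sphere of $\R^n$ and independent of $\omega$. Then
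\[
X_t(\omega,\Theta)=\big(S_t(\omega),\ n^{1/4}R_t(\omega)\,\Theta\big).
\]
At $t=0$ this holds with $S_0/\sqrt\eps\sim\nu*\mathcal N(0,I_m)$ and $nR_0^2\sim\chi^2_n$. It persists by uniqueness, since it characterizes the $O(n)$-equivariant maps. The score of the pair $(i,j)$ is
\[
S_i\cdot S_j'+R_iR_j'G_{ij},\qquad G_{ij}=\sqrt n\,\Theta_i\cdot\Theta_j',
\]
where $S_i=S(\omega_i)$, $S'_j=S(\omega'_j)$, and so on. From now on $\Pi$ acts on functions of $\omega$, with $G$ as independent randomness. Equation \eqref{eq:flow} becomes
\begin{equation}\label{eq:SR}
\dot S=\Pi S,\qquad \dot R(\omega)=\eps\,\E\big[R'_{\sigma(1)}G_{1\sigma(1)}\mid\omega_1=\omega\big].
\end{equation}
In particular $|\dot R|\le k\eps\|R\|$, so $\|R_t\|\le e^{k\eps t}$.

\begin{lemma}\label{lem:taylor}
The law of $G$ is within $O(\eps^2)$ in total variation of that of a standard Gaussian matrix. Moreover, let $\sigma$ maximize $\sum_i(a_{i\sigma(i)}+R_iR'_{\sigma(i)}G_{i\sigma(i)})$ for fixed numbers $a_{ij},R_i,R_j'$. Let $\bar R$ lie in a compact subset of $(0,\infty)$, and put $\varrho=|a|+\sum_i(|R_i-\bar R|+|R_i'-\bar R|)$. Then
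\begin{align*}
k\,\Pb(\sigma(1)=1)&=1+c_k\bar R^{-2}a_{11}+\ell(a)+O\big(\min(\varrho,\varrho^2)+\eps^2\big),\\
\E\big[R'_{\sigma(1)}G_{1\sigma(1)}\big]&=c_k\bar R+O(\varrho+\eps),
\end{align*}
where $\ell$ is a linear function of the entries other than $a_{11}$.
\end{lemma}

\begin{proof}
Diaconis and Freedman \cite{DF} show that the first $k$ coordinates of $\sqrt n\,\Theta$ are within $C_k/n$ of $\mathcal N(0,I_k)$ in total variation. So, given the $\Theta_j'$ with Gram matrix $\Gamma$, the rows of $G$ are within $O(1/n)$ of independent $\mathcal N(0,\Gamma)$ vectors. The latter law equals its first-order expansion at $\Gamma=I$ up to $O(|\Gamma-I|^2)$. Since $\E\Gamma=I$ and $\E|\Gamma-I|^2=O(1/n)$, the first claim follows.

We may thus take $G$ Gaussian. This costs $O(\eps^2)$ in the first formula and, by Cauchy--Schwarz, $O(\eps(1+\varrho))$ in the second. Both left sides are then smooth near $\varrho=0$, because the parameters enter through the means and variances of independent Gaussian scores. For $\varrho$ bounded away from $0$ the formulas are trivial. At $\varrho=0$, the second quantity equals $c_k\bar R$, and the derivative of the first in $a_{11}$ is $k\bar R^{-2}\E[G_{11}\mathbf 1_{\sigma(1)=1}]=c_k\bar R^{-2}$. Its derivatives in $R_i$ and $R'_j$ vanish, since $\Pb(\sigma(1)=1)=1/k$ whenever $a=0$ and either all the $R_i$ or all the $R_j'$ are equal.
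\end{proof}

\subsection{The slow phase}

Here $s_j,u_j,e_j$ denote the principal components of $S$, with $e_1(0)=e$. We abbreviate $s=s_1$ and put $\bar R=\E R$. Initially $s=(1+\theta)\eps$.

\begin{proposition}\label{prop:slow}
There is a constant $C_*$ such that, for each small $\delta>0$ and all large $n$, $s$ reaches $\delta$ at a time $t_*=t_d+O(\log d)$. On $[0,t_*]$,
\begin{gather*}
\dot s\ge s^2/C_*,\qquad \tfrac12\le\bar R\le\|R\|\le C_*,\qquad\|R-\bar R\|_1\le C_*\eps\log n,\\
\|u_1\|_4\le C_*,\qquad \|u_1-u_1(0)\|+|e_1-e|\le C_*s,\qquad s_2/s\le(C_*\eps/s)^{1/C_*}.
\end{gather*}
\end{proposition}

\begin{proof}
The main difficulty is to control tails while $s$ grows by a factor of order $\sqrt n$. We use the weight
\[
Y=1+\frac{|S|}{\sqrt s}+\frac{|R-\bar R|}s .
\]
Every moment of $Y_0$ is bounded uniformly in $n$. Set $T_0=2/(c_k\theta)$, and consider the largest interval $[0,t_*)$ on which
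\begin{equation}\label{eq:boot}
t<T_0/\eps,\qquad\eps<s<\delta,\qquad\bar R>\tfrac12,\qquad\|Y\|_4<K .
\end{equation}
We will choose $K$, then $\delta$, then $n$. Constants depend on $K$ only when so marked, and never on $\delta$. On this interval $\bar R\le\|R\|\le e^{kT_0}$. Let $h=c_k/\bar R^2$.

\emph{Step 1: the equations.} Apply Lemma~\ref{lem:taylor} with $a_{ij}=S_i\cdot S_j'$, so that $\varrho\le Cs(\sum_iY_i)(\sum_jY_j')$. The term $\ell(a)$ averages to zero because $S$ is centered. For centered $f$ we obtain
\begin{equation}\label{eq:expand}
\big|\Pi f-h\,S\cdot\E[Sf]\big|\le C_K\|f\|\min(sY,s^2Y^2).
\end{equation}
In particular $\|\Pi u_j-hs_ju_j\|\le C_Ks^2$. The formula for the derivative of the covariance, used as in Theorem~\ref{thm:trap}, gives for almost every $t$
\begin{equation}\label{eq:sj}
\dot s_j=2s_j\big(hs_j+O_K(s^2)\big).
\end{equation}
For small $\delta$, it follows that $\dot s\ge hs^2$. Hence $\int_0^ts\le C\log n$ and $\int_0^ts^2\le Cs(t)$.

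Let $w=\|R-\bar R\|_1$. Since $\E|S|\le\sqrt{ms}$, the second formula of Lemma~\ref{lem:taylor} gives $|\dot R-\eps c_k\bar R|\le C\eps(sY+w)$. Thus $\dot w\le C\eps(s+w)$, and so $w\le C\eps(1+\int_0^ts)$. This proves the stated bound on $w$. As $s$ is increasing, it also gives $w\le Cs$. Therefore
\begin{equation}\label{eq:R}
\tfrac d{dt}\bar R=\eps\big(c_k\bar R+O(s)\big)>0,\qquad\big|\tfrac d{dt}(R-\bar R)\big|\le C\eps sY .
\end{equation}

\emph{Step 2: the time.} The ratio $v=s/\bar R^2$ satisfies $\dot v/v=2c_k(v-\eps)+O_K(v^2)$. Since $1-O(\eps^2)\le\bar R_0\le1$, its initial value is at least $(1+\theta)\eps$ and equals $(1+\theta)\eps(1+O(\eps^2))$. For small $\delta$, $v$ is therefore increasing, with
\[
\dot v=2c_kv(v-\eps)\big(1+O_K(v)\big)\ge\frac{c_k\theta}{1+\theta}v^2 .
\]
The inequality gives $t_*\le T_0/(2\eps)$. If $s(t_*)=\delta$, the equality gives, for large $n$,
\[
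t_*=\int_{v(0)}^{v(t_*)}\frac{(1+O_K(v))\,dv}{2c_kv(v-\eps)}=\frac1{2c_k\eps}\log\frac{1+\theta}\theta+O_K(\log n).
\]

\emph{Step 3: the tails.} By \eqref{eq:expand}, \eqref{eq:sj}, and \eqref{eq:R}, almost every label satisfies
\[
\dot Y\le C_1\eps Y+C_K\min(sY,s^2Y^2),
\]
with $C_1$ independent of $K$. Put $\tilde Y=e^{-C_1\eps t}Y$ and use $s$ as the time variable. For some $B$ depending on $K$,
\[
\frac{d\log\tilde Y}{ds}\le\frac B2\min\Big(\frac1s,\tilde Y\Big).
\]
The function $Y_0(1+2^BY_0s)^B$ is a supersolution. Indeed, its logarithmic derivative is at least $B/(2s)$ when $2^BY_0s\ge1$. Otherwise the derivative is at least $\frac B2\,2^BY_0$, while the function is at most $2^BY_0$. Hence
\[
\|Y\|_4\le e^{C_1T_0}\big\|Y_0(1+2^B\delta Y_0)^B\big\|_4 .
\]
Choose $K=3e^{C_1T_0}\sup_n\|Y_0\|_4$. For small $\delta$, the right side is at most $2K/3$. Together with the previous steps, this shows that \eqref{eq:boot} can fail only through $s(t_*)=\delta$.

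\emph{Step 4: the first component.} Let $\vartheta<1$ be the initial value of $s_2/s$, which does not depend on $n$. While $s_2/s\le\vartheta$, \eqref{eq:sj} gives, for small $\delta$,
\[
\tfrac d{dt}\log(s_2/s)\le-\tfrac{1-\vartheta}2\,\tfrac d{dt}\log s .
\]
So the gap persists, and the bound on $s_2/s$ follows. The perturbation formula for eigenvectors now gives $|\dot e_1|\le C_Ks^2$. The same bound holds for the norm of
\[
\dot u_1=\Pi u_1-\ip{u_1}{\Pi u_1}u_1+S\cdot\dot e_1/\sqrt s .
\]
Integrating completes the proof.
\end{proof}

\subsection{The fast phase}

Near time $t_*$, the signal is almost one-dimensional and the noise is almost frozen. This leads to a limiting problem. For $b>0$ and centered real $z\in L^2$, let $\Pi^b[z]$ be the operator of the rule that maximizes
\[
\sum_i\big(z(\omega_i)z(\omega'_{\sigma(i)})+bG_{i\sigma(i)}\big),
\]
where $G$ is now exactly Gaussian. Gaussian laws depend on their means in a Lipschitz way in total variation, so $\|\Pi^b[z]-\Pi^b[\tilde z]\|\le C_kb^{-1}(\|z\|+\|\tilde z\|)\|z-\tilde z\|$. The \emph{noisy flow} $\dot z=\Pi^b[z]z$ is thus globally well posed, and its law at each time depends continuously in $\W_2$ on the initial law.

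\begin{lemma}\label{lem:noisy}
The noisy flow preserves the order of the labels, and the gaps $|z_t(\omega)-z_t(\omega')|$ are nondecreasing. If $z_0$ is atomless, with $V$ its standardized rank, then $\|z_t\|\to\infty$ and $z_t/\|z_t\|\to V$ in $L^2$.
\end{lemma}

\begin{proof}
With everything else fixed, the partner of a source is a subgradient of a convex function of its position, so it is nondecreasing in that position. Thus $\dot z=\psi_t(z)$ for a nondecreasing Lipschitz function $\psi_t$. This proves the first claim.

In the atomless case, write $z_t=Q_t(U)$ with $Q_t$ strictly increasing. Fix ranks $a<a'$ and $k$ disjoint closed intervals of positive length in $(a,a')$. The values of $Q_t$ at $a$, on the different intervals, and at $a'$ are separated by some $r>0$ for all $t$. Consider the event that the ranks of sources $2,\dots,k$ lie in distinct intervals, the ranks of the targets lie in distinct intervals, and $b\sum_{i,j}|G_{ij}|<r^2$. Its probability is positive and independent of $t$. On this event, a first source of rank $a$ gets the lowest target, and one of rank $a'$ gets the highest. So $Q_t(a')-Q_t(a)$ grows at least linearly. Hence $\|z_t\|\to\infty$, and the rule agrees with the rank matching with probability tending to $1$. It follows that $\|\Pi^b[z_t]-D\|\to0$.

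We must still show that $z_t$ keeps a definite component along $V$. Let $\mathcal M(z)$ be $1/k$ times the expected maximal score, minus $bc_k$. As in Proposition~\ref{prop:basic}, $\dot{\mathcal M}=2\|\dot z\|^2$, which is positive. Put $\ell=\mathcal M/\|z\|^2$ and $q=\ip z{\Pi^b[z]z}/\|z\|^2$. The rule that ignores $z$ shows that $\ell\ge0$. No rule gains more than $bc_k$ per pair from the noise, so $\ell\le q$. Hence $\dot\ell\ge2q(q-\ell)\ge0$. By \eqref{eq:Pi} and \eqref{eq:gini}, for $t\ge1$,
\[
0<\ell(1)\le q\le k\,\frac{\|z\|_1^2}{\|z\|^2}\le\frac{4k}3\,\frac{\ip zV^2}{\|z\|^2}.
\]
So $\chi=\|z-\ip zVV\|/\ip zV$ is bounded. The spectrum of $D$ then gives $\dot\chi\le-\gamma\chi+o(1)$, and $\chi\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\delta$ in Proposition~\ref{prop:slow} with $C_*\delta$ much smaller than $\eta$. Part (a) follows at once. Now take any sequence of dimensions tending to infinity. Along a subsequence, $\bar R(t_*)^2\to b>0$, and by the $L^4$ bound the law of $u_1(t_*)$ converges in $\W_2$ to that of some $u_*$.

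\emph{Comparison with the noisy flow.} Fix $\delta'\in(0,\delta]$ and let $t'$ be the time at which $s=\delta'$, so that $t_*-t'\le C_*/\delta'$. Let $z$ be the noisy flow from $\sqrt{\delta'}\,u_1(t')$. We claim that, for every fixed $T$,
\begin{equation}\label{eq:compare}
\sup_{0\le t\le T}\|S_{t'+t}-z_t\,e_1(t')\|\longrightarrow0 .
\end{equation}
On this interval, $\|R-\sqrt b\|_1\to0$ by Proposition~\ref{prop:slow} and \eqref{eq:SR}. The part of $S$ orthogonal to $e_1(t')$ tends to $0$ in $L^2$, since it does so at time $t'$ and grows by a factor of at most $e^T$. With the first claim of Lemma~\ref{lem:taylor}, these facts show that the kernels of $\Pi$ and $\Pi^b[S\cdot e_1(t')]$ differ by $o(1)$ in $L^1$. The kernels are bounded, so the operators differ by $o(1)$ in norm. Gronwall's inequality gives \eqref{eq:compare}.

\emph{The limit $u_*$ is atomless.} Use \eqref{eq:compare} with $T=C_*/\delta'$. Gaps in the noisy flow do not shrink, so
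\[
\Pb(u_*=u_*')\le\limsup\,\Pb\big(|u_1(t')-u_1(t')'|<\sqrt{\delta'}\big)\le\Pb\big(|u_1(0)-u_1(0)'|<3\sqrt{\delta'}\big)+2C_*^2\delta' .
\]
The variable $u_1(0)$ has a fixed law with a density. The right side therefore tends to $0$ with $\delta'$.

\emph{Conclusion.} Apply Lemma~\ref{lem:noisy} to $\sqrt\delta\,u_*$, and use \eqref{eq:compare} with $\delta'=\delta$. Take first $T$ and then $n$ large. At time $t_*+T$, the top eigenvalue $s$ is then as large as we like, while $s_2$, $\alpha$, and the distance from $e_1$ to $\pm e_1(t_*)$ are as small as we like. The covariance of the full vector $X$ is block diagonal. Its noise block is $\eps\|R\|^2I_n$, whose Frobenius norm $\|R\|^2$ is at most $C_*^2+o(1)$. So $X$ has the same first component as $S$, and its $\beta$ is also as small as we like.

The sequence of dimensions was arbitrary. Hence, for any $\eta'>0$ and all large $d$, there is a time in $[t_*,t_*+\log d]$ at which $\alpha+\sqrt\beta\le\eta'$ and $e_1$ is within $C_*\delta+\eta'$ of $\pm e$. For small $\eta'$, Theorem~\ref{thm:trap} gives (c). Finally, $\sum_{j\ge2}s_j/s_1\le\sqrt d\,\beta$ for the eigenvalues of $X$. By \eqref{eq:trap}, this is at most $d^{-1/2}$ after a further time $\gamma^{-1}\log d$, while $\alpha$ and $e_1$ remain controlled. This gives (b).
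\end{proof}

\section{General regular measures}\label{sec:general}

In a fixed dimension $d\ge2$, some regular flows never approach a needle; rotationally invariant ones are examples. Our last result shows that no such behavior is robust.

\begin{theorem}[Perturbed flows]\label{thm:kick}
Let $X_0$ be centered and regular, and let $\eps\in(0,1)$ and $T>0$. There are finitely many times $t_1<\dots<t_N$, with $t_1\ge T$ and $t_{i+1}-t_i\ge T$, and symmetric matrices $A_i$ with $\|A_i-I\|\le\eps$, such that the flow restarted from $A_iX_{t_i}$ at each time $t_i$ collapses to a needle.
\end{theorem}

\begin{proof}
Call a shape \emph{reachable} if it occurs along such a perturbed flow, at least time $T$ after the most recent start or restart. Let $\Lambda^*>0$ be the supremum of $\Lambda$ over reachable shapes. Let $\mathcal L$ be the set of $\W_2$ limits of laws of reachable shapes at which $\Lambda=\Lambda^*$. This set is closed. By Theorem~\ref{thm:trap}, it suffices to show that it contains a needle.

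\emph{$\mathcal L$ contains an atomless law.} Take reachable shapes with $\Lambda^*/2\le\Lambda\to\Lambda^*$, and let each of them flow. By \eqref{eq:Pi} and Proposition~\ref{prop:basic}(b),
\[
|X_t-X_0|\le\sqrt k\int_0^t\|X_s\|\,ds\le\frac{2\sqrt k}{\Lambda^*}\|X_t\| .
\]
So at late times, $Z_t$ is arbitrarily close in $L^2$ to a variable bounded by $2\sqrt k/\Lambda^*$. By Theorem~\ref{thm:conc}, there are arbitrarily late times at which $\kappa\le C_kd/(\Lambda^*)^2$. Choosing such times and passing to a subsequence gives a limit $Z\in\mathcal L$ with $\kappa(Z)<\infty$.

\emph{$\mathcal L$ is invariant under small linear maps.} Let $Z\in\mathcal L$. For symmetric $B$ with $\|B-I\|\le\eps$, consider
\[
\Phi(B)=M(B^{1/2}Z)-\Lambda^*\,\E[Z\cdot BZ].
\]
Every matching has a score that is linear in $B$, so $\Phi$ is convex, and $\Phi(I)=0$. The matrix $B^{1/2}$ is an allowed perturbation. Applying it to reachable shapes that tend to $Z$, and then flowing for time $T$, shows that $\Phi(B)\le0$. A convex function with an interior maximum is constant, so $\Phi\equiv0$. These flows thus gain only $o(1)$ in $\Lambda$, and by Proposition~\ref{prop:basic}(b) their shapes move by $o(1)$. Hence the shape of $B^{1/2}Z$ lies in $\mathcal L$.

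\emph{$\mathcal L$ contains a needle.} Take an atomless $Z\in\mathcal L$. By Fubini's theorem, $Z\cdot e$ is atomless for almost every unit vector $e$. Apply $B=I-\eps(I-ee^\top)$ repeatedly. In the limit, $\mathcal L$ contains the law of $ue$ with $u$ real and atomless. Take reachable shapes that tend to it. They gain $o(1)$ in $\Lambda$ over a unit of time, so after advancing each by at most that long, we may assume $\|\Pi Z-\Lambda Z\|\to0$. Lemma~\ref{lem:rank} gives $\|\Pi-D\|\to0$ along this sequence. Passing to the limit in the quantile functions yields $Du=\Lambda^*u$. Since $\ip uV>0$, we conclude that $\Lambda^*=\lambda_1$ and $u=V$.
\end{proof}

\section{Conclusion and Future Work}

For a fixed signal with finite moments and a unique principal axis, observed in enough dimensions of white noise, descending $k$-variance has a definite outcome. The flow finds the principal axis, discards the other directions, and makes the distribution along that axis uniform. In this setting a statistic that is sensitive to clusters ends up removing them when it is used as the only objective. Several questions remain:
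\begin{itemize}
\item In a fixed dimension $d\ge2$, is the open set of regular measures that collapse to a needle also dense? Theorem~\ref{thm:kick} does not bound the number of perturbations, so it does not decide this.
\item Which limiting shapes arise from symmetric data, such as the standard Gaussian?
\item What happens when $k$ or the separation between clusters grows with $d$?
\end{itemize}

\end{document}
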